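# Revenue Optimization with One, Two and Three Bid Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Muñoz Medina and Vassilvitskii showed that a bid predictor with squared loss $\eta^2$ can be turned into a reserve price that loses $O(\eta^{2/3})$ revenue. We determine how far this can be improved when the goal is to match the best linear reserve of the same accuracy. The answer depends on how many linear predictors the learned reserve may consult. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal polynomial-time regret is $\Theta(\eta^{2/3})$ with one predictor, $\Theta(\eta^{6/7})$ with two, and $(\pi/2-o(1))\eta$ with three. No larger constant number of predictors improves even the constant $\pi/2$. The lower bounds allow the predictors to be combined by an arbitrary function. The algorithms need no assumption on the distribution of the features.

## 1 Introduction

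Revenue is a discontinuous, non-concave function of the reserve price, which makes it difficult to optimize directly. Muñoz Medina and Vassilvitskii [2017] proposed a way around this: predict the bid under squared loss, group the auctions by their predictions, and choose a price for each group. If the predictor has squared loss $\eta^2$, their reserve collects all but $O(\eta^{2/3})$ of the expected bid.

They also showed that the exponent $2/3$ is tight. In their example, however, no reserve does better than the one they compute. The example therefore leaves open whether their method misses revenue that a simple reserve could have collected. Two predictors with the same squared loss can earn very different amounts, and the squared loss does not tell us which to use.

In this work we compete with all such predictors at once. Our benchmark is the best revenue obtained by subtracting an offset from any linear predictor with squared loss at most $\eta^2$. The bound above gives regret $O(\eta^{2/3})$ against this benchmark. We show that no efficient way of choosing one linear predictor and post-processing it does better. A second predictor helps, a third helps again, and further ones do not.

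### 1.1 Related Work

Mohri and Muñoz Medina [2014] studied the learning of linear reserves and gave an algorithm based on DC programming, which finds a local optimum. Huchette et al. [2020] showed that exact optimization is hard under the Exponential Time Hypothesis (ETH). Biggs [2022] obtained revenue guarantees for convex surrogates under shape assumptions on the valuations.

The closest computational results are those of Liu, Paes Leme and Schneider [2020]. They prove that exact optimization is NP-hard and that ETH rules out a fully polynomial approximation scheme. For features and weights of bounded norm, they give an additive $\epsilon$-approximation in time exponential in $\mathrm{poly}(1/\epsilon)$. These hardness results concern linear outputs, and they do not relate the attainable revenue to the prediction error. We know of no earlier regret bound better than $O(\eta^{2/3})$ that is achieved in time polynomial in the dimension and $1/\eta$.

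Several of our tools are borrowed. The relaxation couples a semidefinite program with local distributions, as in Raghavendra [2008], and Gaussian rounding goes back to Goemans and Williamson [1995]. The NP-hardness proof uses the subspace encoding of Smooth Label Cover due to Guruswami et al. [2012], in the form given by Briët, Regev and Saket [2015]. Our use of random XOR instances against unrestricted learners follows Daniely [2016].

**Our results.** We give matching upper and lower bounds on the regret achievable in polynomial time.

| Linear predictors | Reserve we compute | Achievable regret | NP-hard to beat |
|---|---|---|---|
| 1 | $h_0$ | $4\eta^{2/3}$ | $c\,\eta^{2/3}$ |
| 2 | $h_0-\lvert h_1\rvert$ | $5\eta^{6/7}$ | $c\,\eta^{6/7}$ |
| any fixed $n\ge3$ | $h_0-\sqrt{h_1^2+h_2^2}$ | $\frac\pi2\eta$ | $\frac\pi2\eta-5\eta^{5/4}$ |

Under a standard average-case assumption, we also show that regret of order $\eta$ is unavoidable for efficient learners whose output has any form.

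## 2 Setup

An auction is a pair $(x,b)$ drawn from a distribution $D$. The bid $b$ lies in $[0,1]$. The feature vector $x\in\mathbb R^d$ has first coordinate $1$, so linear functions may include an intercept. Any given predictor, linear or not, can be appended as a feature.

A price $p$ earns $\mathrm{Rev}(p,b)=p_+\mathbf 1_{b\ge p}$, where $p_+=\max(p,0)$. Lowering a price never loses a sale, and revenue lies in $[0,1]$. Hence for all $p,p'$,
$$\mathrm{Rev}(p',b)\ \ge\ \mathrm{Rev}(p,b)-(p-p')_+-\mathbf 1_{p'>p}.\tag{1}$$
We write $\mathcal R(r)=\mathbb E[\mathrm{Rev}(r(x),b)]$, and $\widehat{\mathcal R}(r)$ for the corresponding average over $m$ i.i.d. samples $(x_i,b_i)$.

For a linear function $u$, let $\eta(u)^2=\mathrm{Var}(u(x)-b)$. Thus $\eta(u)\le\eta$ exactly when $u=h-t$ for a constant $t$ and a linear predictor $h$ with $\mathbb E[(h(x)-b)^2]\le\eta^2$. Define
$$\mathrm{OPT}(\eta)=\sup\{\mathcal R(u): u\text{ linear},\ \eta(u)\le\eta\}.$$
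The *regret* of a reserve $r$ is $\mathrm{OPT}(\eta)-\mathcal R(r)$.

Let $\mathcal G_n$ be the class of reserves $\phi(h_1(x),\dots,h_n(x))$, where the $h_l$ are linear and $\phi$ is any measurable function. When they are run on a linear predictor, both the offset rule and the clustering algorithm of Muñoz Medina and Vassilvitskii return elements of $\mathcal G_1$, for any number of clusters.

A learner is *efficient* if it runs in polynomial time and its output can be evaluated in polynomial time. Real inputs are read to any requested precision. We describe our algorithms in exact arithmetic. By (1), small numerical errors can be absorbed by lowering all prices slightly. Running times are polynomial in the bit length of rational samples. For real samples they also depend on the logarithm of a bound on the norms of the samples and of the competing $u$.

### 2.1 Generalization Error

All the reserves we compute lie in the class $\mathcal F$ of functions $h_0-\sqrt{h_1^2+h_2^2}$ with $h_0,h_1,h_2$ linear.

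**Lemma 1.** $\mathbb E\sup_{r\in\mathcal F}|\widehat{\mathcal R}(r)-\mathcal R(r)|=O(\sqrt{d/m})$.

*Proof.* The condition $\mathrm{Rev}(r(x),b)>s$ is a Boolean combination of $O(1)$ polynomial inequalities of degree at most two in the $3d$ parameters of $r$. Such a family has VC-dimension $O(d)$ [Goldberg and Jerrum, 1995]. So the revenue functions are $[0,1]$-valued and have pseudo-dimension $O(d)$, and the standard uniform convergence bound applies. ∎

In particular, exact maximization of empirical revenue over linear reserves has regret $O(\sqrt{d/m})$. The obstacles studied below are purely computational.

## 3 Warmup

We first recall where $\eta^{2/3}$ comes from. Let $h$ have squared loss at most $\eta^2$. Applying (1) with $p=b$ and $p'=h(x)-s$, followed by Markov's inequality, gives
$$\mathcal R(h-s)\ge\mathbb E[b]-\eta-s-\eta^2/s^2 .$$
Taking $s=\eta^{2/3}$ gives the offset rule of Muñoz Medina and Vassilvitskii. It pays the same markdown on every auction.

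Now consider a single auction in which a competitor posts a random price, of which we know only the mean and variance. We can match the competitor at a cost linear in the standard deviation. Let $Y$ be a positive random variable with
$$\Pr(Y\ge y)=\frac1{1+y^2},\qquad\text{so that}\qquad \mathbb E[Y]=\frac\pi2 .$$
This is the classical extremal distribution for Cantelli's inequality.

**Lemma 2.** If $p$ has mean $\mu$ and variance at most $\sigma^2$, then for every $b$,
$$\mathbb E[\mathrm{Rev}(\mu-\sigma Y,b)]\ge\mathbb E[\mathrm{Rev}(p,b)]-\tfrac\pi2\sigma .$$

*Proof.* We may assume $\sigma>0$. Cantelli's inequality gives $\Pr(p\le\mu-\sigma y)\le 1/(1+y^2)$ for $y>0$. So $p$ stochastically dominates $\mu-\sigma Y$, and we can couple them so that $\mu-\sigma Y\le p$. By (1), the expected loss is at most $\mathbb E[p-\mu+\sigma Y]=\pi\sigma/2$. ∎

Our algorithm uses a convex relaxation to supply $\mu$ and $\sigma$ for every auction. The markdown $\sigma Y$ then turns out to be exactly the length of a vector of two random linear predictors.

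## 4 Results Overview

Let
$$f_1(\eta)=4\eta^{2/3},\qquad f_2(\eta)=5\eta^{6/7},\qquad f_3(\eta)=\tfrac\pi2\eta .$$

**Theorem 1.** For $n\in\{1,2,3\}$, Algorithm 1 runs in time $\mathrm{poly}(d,m)$ and returns $r\in\mathcal G_n$ such that, for every $D$ and every $\eta$,
$$\mathbb E[\mathcal R(r)]\ \ge\ \mathrm{OPT}(\eta)-f_n(\eta)-O\big(\sqrt{d/m}\big).$$

The algorithm is not told $\eta$.

Say that a gap $\Delta$ is *hard for $(n,\eta)$* if there are a constant $\alpha$ and a polynomial-time map from SAT formulas to efficiently samplable distributions $D$ such that:

- if the formula is satisfiable, then $\mathrm{OPT}(\eta)\ge\alpha+\Delta$;
- otherwise, $\mathcal R(r)\le\alpha$ for every $r\in\mathcal G_n$.

**Theorem 2.** There are absolute constants $c,\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$:

1. the gap $c\,\eta^{2/3}$ is hard for $(1,\eta)$;
2. the gap $c\,\eta^{6/7}$ is hard for $(2,\eta)$;
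3. the gap $\frac\pi2\eta-5\eta^{5/4}$ is hard for $(n,\eta)$, for every fixed $n$.

Suppose an efficient learner with outputs in $\mathcal G_n$ has expected regret bounded by a constant smaller than a hard gap. We could then decide SAT by running it repeatedly and estimating its revenue on fresh samples. This gives the following.

**Corollary 1.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best worst-case regret of an efficient learner with outputs in $\mathcal G_n$ is, as $\eta\to0$,
$$\Theta(\eta^{2/3})\ \text{ for }n=1,\qquad \Theta(\eta^{6/7})\ \text{ for }n=2,\qquad (\pi/2-o(1))\,\eta\ \text{ for every fixed }n\ge3 .$$

For outputs of arbitrary form we use the noisy XOR (sparse LPN) assumption, which is stated in Appendix B along with the proof.

**Theorem 3.** Under the noisy XOR assumption, for every $k$ there is $c_k>0$ such that the following holds for all sufficiently small fixed $\eta>0$. No efficient learner that uses $O(d^k)$ samples has expected regret at most $c_k\eta$ on all distributions.

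### 4.1 Algorithm Description

Assume $m\ge10$. Let $\epsilon=1/m$, and let $P=\epsilon\mathbb Z\cap[-3m,3m]$ be a grid of prices. For an offset $t$ and an accuracy $\rho$, consider the following semidefinite program. Its variables are a vector $w$, a matrix $W\succeq ww^\top$, and a distribution $A_i$ on $P$ for each sample.

$$
\begin{aligned}
\text{maximize}\quad&\frac1m\sum_{i}\mathbb E_{p\sim A_i}[\mathrm{Rev}(p,b_i)]\\
\text{subject to}\quad&\mathbb E_{A_i}[p]=w\cdot x_i,\qquad \mathbb E_{A_i}[p^2]\le x_i^\top Wx_i\qquad\text{for all }i,\\
&\frac1m\sum_i\Big(x_i^\top Wx_i-2(b_i-t)\,w\cdot x_i+(b_i-t)^2\Big)\le\rho^2 .
\end{aligned}\tag{2}
$$

**Algorithm 1.**

1. For each $t\in P$ and $\rho\in\{\epsilon,2\epsilon,\dots,1\}$ for which (2) is feasible, solve (2) and perform steps 2 and 3.
2. Independently draw $\xi_1,\xi_2\sim N(0,W-ww^\top)$ and a standard exponential variable $Z$. Set
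$$h_0(x)=w\cdot x,\qquad h_1(x)=\frac{\xi_1\cdot x}{\sqrt{2Z}},\qquad h_2(x)=\frac{\xi_2\cdot x}{\sqrt{2Z}} .$$
3. Form the candidate $r_n$, where
$$r_1=h_0-\rho^{2/3},\qquad r_2=h_0-\rho^{6/7}-2\rho^{-1/7}|h_1|,\qquad r_3=h_0-\sqrt{h_1^2+h_2^2}.$$
4. Return the reserve of highest empirical revenue among the candidates and the zero reserve.

Each candidate $r_n$ lies in $\mathcal F\cap\mathcal G_n$.

## 5 Bounding Regret

We show that (2) is a relaxation, and then that rounding loses little. Let $\widehat\eta(u)^2$ be the empirical variance of $u(x_i)-b_i$. For a solution of (2), let $\mu_i=w\cdot x_i$ and $\sigma_i^2=x_i^\top(W-ww^\top)x_i$. The constraints say that $A_i$ has mean $\mu_i$ and variance at most $\sigma_i^2$, and that
$$\frac1m\sum_i\big(\sigma_i^2+(\mu_i-b_i+t)^2\big)\le\rho^2.\tag{3}$$

**Lemma 3.** Let $u$ be linear, with $\widehat\eta(u)\le2/\pi$ and $\widehat{\mathcal R}(u)>\epsilon$. Then the algorithm tries a pair $(t,\rho)$ with $\rho\le\widehat\eta(u)+3\epsilon$ for which (2) has value at least $\widehat{\mathcal R}(u)-2\epsilon$.

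*Proof.* Let $t^*$ be the empirical mean of $b_i-u(x_i)$. Samples with positive revenue satisfy $|u(x_i)-b_i|\le1$. If $|t^*|>m+1$, Chebyshev's inequality would give $\widehat{\mathcal R}(u)\le\epsilon^2$. Hence $|t^*|\le m+1$, and $|u(x_i)|\le m+2+\sqrt m$ for all $i$.

Choose $w$ so that $w\cdot x=u(x)-\epsilon$, and let $W=ww^\top+\epsilon^2e_1e_1^\top$. Then $\sigma_i=\epsilon$. Let $A_i$ have mean $\mu_i$ and be supported on two adjacent points of $P$. Its variance is at most $\epsilon^2$ and its support lies in $[u(x_i)-2\epsilon,u(x_i)]$. By (1), the objective is at least $\widehat{\mathcal R}(u)-2\epsilon$.

Choose $t\in P$ within $\epsilon$ of $t^*+\epsilon$. The left side of (3) is then at most $\widehat\eta(u)^2+2\epsilon^2$. So any multiple $\rho$ of $\epsilon$ in $[\widehat\eta(u)+2\epsilon,\widehat\eta(u)+3\epsilon]$ is feasible, and this $\rho$ is at most $1$. ∎

**Lemma 4.** If a feasible solution of (2) has value $\mathrm{val}$ and $\rho\le1$, then $\mathbb E[\widehat{\mathcal R}(r_n)]\ge\mathrm{val}-f_n(\rho)$.

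*Proof.* By (3), the averages of $\sigma_i^2$ and $\sigma_i$ are at most $\rho^2$ and $\rho$. At the sample $x_i$, the pair $(h_1,h_2)$ is distributed as $\sigma_i(G_1,G_2)/\sqrt{2Z}$, where $G_1,G_2$ are independent standard Gaussians.

*Three predictors.* The variable $Z'=(G_1^2+G_2^2)/2$ is standard exponential, so $\Pr(Z'/Z\ge y^2)=1/(1+y^2)$. Thus $r_3(x_i)$ is distributed as $\mu_i-\sigma_iY$. Applying Lemma 2 to each $A_i$ and averaging gives
$$\mathbb E[\widehat{\mathcal R}(r_3)]\ge\mathrm{val}-\tfrac\pi2\rho .$$

*One predictor.* Let $s=\rho^{2/3}$. Apply (1) with $p=\mu_i-\sigma_iY$ and $p'=\mu_i-s$. The expected loss relative to $r_3$ is at most
$$s+\Pr(\sigma_iY>s)\le s+\sigma_i^2/s^2 .$$
The total loss is therefore at most $\frac\pi2\rho+2\rho^{2/3}\le f_1(\rho)$.

*Two predictors.* Let $s=\rho^{6/7}$ and $\lambda=2\rho^{-1/7}\ge2$. Then $r_2(x_i)$ is distributed as $\mu_i-s-\sigma_iY'$, where $Y'=\lambda|G_1|/\sqrt{2Z}$. We have $\mathbb E[Y']=\lambda$ and
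$$\Pr(Y'\le y)=\mathbb E\big[e^{-\lambda^2G_1^2/(2y^2)}\big]=(1+\lambda^2/y^2)^{-1/2}.$$
Since $\Pr(Y\le y)=(1+y^{-2})^{-1}$, the quantile coupling of the two variables is
$$Y'=\frac{\lambda Y}{\sqrt{2+Y^{-2}}}.$$

Apply (1) with $p=\mu_i-\sigma_iY$ and $p'=\mu_i-s-\sigma_iY'$. First, $\mathbb E(p-p')_+\le s+\lambda\sigma_i$.

Second, $p'>p$ requires both $Y'<Y$ and $\sigma_iY>s$. The former implies $Y^2<1/(\lambda^2-2)\le2/\lambda^2$, which has probability at most $2/\lambda^2$. Together the two conditions force $2\sigma_i^2/(s^2\lambda^2)>1$. Hence
$$\Pr(p'>p)\le\frac{4\sigma_i^2}{s^2\lambda^4}.$$
The total loss is at most
$$\frac\pi2\rho+s+\lambda\rho+\frac{4\rho^2}{s^2\lambda^4}=\frac\pi2\rho+\frac{13}4\rho^{6/7}\le f_2(\rho).\qquad∎$$

*Proof of Theorem 1.* Fix a linear $u$ with $\eta(u)\le\eta$. Given the sample, Lemmas 3 and 4 and the subadditivity of $f_n$ show that the output satisfies
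$$\mathbb E[\widehat{\mathcal R}(r)]\ge\widehat{\mathcal R}(u)-f_n(\widehat\eta(u))-f_n(3\epsilon)-2\epsilon .$$
This also holds when the hypotheses of Lemma 3 fail, because the right side is then negative.

Now average over the sample. We have $\mathbb E[\widehat\eta(u)^2]\le\eta^2$, and $y\mapsto f_n(\sqrt y)$ is concave and increasing, so $\mathbb E[f_n(\widehat\eta(u))]\le f_n(\eta)$. Also $f_n(3\epsilon)=O(m^{-2/3})$. Lemma 1 completes the bound. The algorithm solves $O(m^3)$ programs of polynomial size. ∎

## 6 Lower Bounds

All three parts of Theorem 2 come from one reduction, which hides a useful signal among many coordinates. A good linear reserve reads the signal exactly. An efficient learner obtains only Gaussian noise with a proportional standard deviation.

A *template* consists of:

- a visible signal $z$, which is constant or uniform on an interval;
- a type $j$, independent of $z$, drawn from a finite set;
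- a bid $b=z-t_j\in[0,1]$;
- a hidden signal $g$ which, given $(z,j)$, has a finitely supported law $\nu_j$ with mean zero and standard deviation $\sigma_j$.

All parameters are rational. Define
$$R^*=\mathbb E[\mathrm{Rev}(z+g,b)],\qquad \eta_*^2=\mathbb E[(z+g-b)^2],$$
$$R_n=\sup_{a,A,\phi}\ \mathbb E\big[\mathrm{Rev}\big(\phi(az+\sigma_jAG),\,b\big)\big].\tag{4}$$
Here $G\sim N(0,I_n)$ is independent of $(z,j)$. The supremum is over $a\in\mathbb R^n$, $A\in\mathbb R^{n\times n}$ and measurable $\phi$.

**Theorem 4.** For every template, every $n$ and every $\eta>\eta_*$, each gap $\Delta<R^*-R_n$ is hard for $(n,\eta)$.

The proof is in Appendix A. It remains to design templates. For $\beta,\sigma>0$, let $\nu(\beta,\sigma)$ be the law that takes the value
$$-\beta\ \text{ with probability }\frac{\sigma^2}{\sigma^2+\beta^2},\qquad \frac{\sigma^2}{\beta}\ \text{ with probability }\frac{\beta^2}{\sigma^2+\beta^2}.$$
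It has mean zero and variance $\sigma^2$, and it attains equality in Cantelli's inequality.

### 6.1 One or Two Predictors

In this template a rare type bids slightly below the visible signal, and it can be recognized only by its larger variance. One predictor is needed to track $z$, which leaves $n-1$ to measure the variance.

**Lemma 5.** Let $n\in\{1,2\}$ and let $z$ be uniform on $[1/2,1]$. Type $0$ bids $z$. Type $1$ has probability $q\le1/2$ and bids $z-t$, where $0<t\le1/4$. If $0<\sigma_0\le\sigma_1$ and $q(\sigma_0/\sigma_1)^{n-1}=t$, then
$$R_n\le\mathbb E[b]-t/60 .$$

*Proof.* Let $\ell(p,b)=b-\mathrm{Rev}(p,b)\ge0$. We must show that every rule in (4) has $\mathbb E[\ell]\ge t/60$.

If $a=0$, the price is independent of $z$ given the type. On type $0$ it earns at most $1/2$, while the mean bid is $3/4$. So $\mathbb E[\ell]\ge1/8$.

Suppose $a\ne0$. After an invertible linear change of coordinates, the argument of $\phi$ is
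$$z+\lambda\sigma_jG_1\quad(n=1),\qquad\qquad(z+\lambda\sigma_jG_1,\ \lambda'\sigma_jG_2)\quad(n=2),$$
where $\lambda\ge0$, $\lambda'\in\{0,1\}$, and $G_1,G_2$ are independent standard Gaussians. For $n=2$ this is done by mapping $a$ to $e_1$, subtracting a multiple of the second coordinate from the first, and rescaling the second. We may take $\lambda'=1$, since $\phi$ can ignore its second argument.

The density of $\sigma_1G_2$ is everywhere at least $\sigma_0/\sigma_1$ times the density of $\sigma_0G_2$. Integrating over the second argument when $n=2$, we obtain for both values of $n$
$$\mathbb E[\ell]\ \ge\ \inf_f\Big(\tfrac12S_0(f)+t\,S_1(f)\Big).$$
Here $f$ ranges over measurable functions on $\mathbb R$ and, with $\lambda_j=\lambda\sigma_j$,
$$S_0(f)=\mathbb E\,\ell\big(f(z+\lambda_0G_1),z\big),\qquad S_1(f)=\mathbb E\,\ell\big(f(z+\lambda_1G_1),z-t\big).$$

*Case $\lambda_1\ge1/5$.* Pair each $z\in[1/2,3/4]$ with $z+1/4$. The corresponding bids are $b\ge1/4$ and $b+1/4$, and every price satisfies $\ell(p,b)+\ell(p,b+1/4)\ge1/4$. The argument of $f$ has a Gaussian density for each member of the pair. The minimum of these two densities has integral
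$$2\Pr\Big(G_1\ge\frac1{8\lambda_1}\Big)\ge2\Pr(G_1\ge5/8)>\frac12 .$$
Hence $S_1(f)\ge\int_{1/2}^{3/4}2\cdot\frac12\cdot\frac14\,dz=1/16$.

*Case $\lambda_1<1/5$.* Then also $\lambda_0<1/5$. Split $J=[0.7,0.8]$ into $J_0=\{y\in J:f(y)\le y-t\}$ and $J_1=J\setminus J_0$. For any fixed $G_1\in[-1,1]$, the argument $y=z+\lambda_jG_1$ has density $2$ on $J$. Each of the events $G_1\in[-1,0]$ and $G_1\in[0,1]$ has probability more than $1/3$.

On type $0$, if $G_1\in[-1,0]$ and $y\in J_0$, then $f(y)\le z-t$ and the loss is at least $t$. Thus $S_0(f)\ge\frac23|J_0|\,t$.

On type $1$, if $G_1\in[0,1]$ and $y\in J_1$, then $f(y)>z-t$. There is no sale and the loss is at least $1/4$. Thus $S_1(f)\ge|J_1|/6$.

Together, $\frac12S_0(f)+tS_1(f)\ge t|J|/6=t/60$. ∎

*Proof of Theorem 2, parts 1 and 2.* Let $C=240$ and let $\theta$ be a small positive rational. Use the template of Lemma 5 with the following parameters.

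| | $t$ | $q$ | $\sigma_0$ | $\sigma_1$ |
|---|---|---|---|---|
| $n=1$ | $\theta^2$ | $\theta^2$ | $\theta^3$ | $C\theta^2$ |
| $n=2$ | $\theta^6$ | $C\theta^4$ | $\theta^7$ | $C\theta^5$ |

Both rows satisfy the hypotheses of the lemma. They also satisfy
$$qt^2/\sigma_1^2\le t/C,\qquad q\sigma_1^2\le C^3\sigma_0^2,\qquad t\le\sigma_1 .$$

Take $\nu_0=\nu(\beta,\sigma_0)$ and $\nu_1=\nu(t,\sigma_1)$. On type $0$, the price $z+g$ equals $b-\beta$ except with probability at most $\beta^2/\sigma_0^2$. On type $1$, it equals $b$ except with probability at most $t^2/\sigma_1^2$. Therefore
$$R^*\ge\mathbb E[b]-\beta-\beta^2/\sigma_0^2-t/240 .$$
For small enough $\beta$, Lemma 5 gives $R^*-R_n>t/100$. Moreover,
$$\eta_*^2\le\sigma_0^2+q(\sigma_1^2+t^2)\le(1+2C^3)\sigma_0^2<C^4\sigma_0^2 .$$

Choose $\theta$ so that $\eta/2\le C^2\sigma_0\le\eta$. By Theorem 4, the gap $t/100$ is hard for $(n,\eta)$. Finally, $t=\sigma_0^{2/3}$ in the first row and $t=\sigma_0^{6/7}$ in the second. ∎

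### 6.2 Any Number of Predictors

Here all types have the same variance, so Gaussian observations reveal nothing about the bid. The bids follow a discrete version of the truncated equal-revenue distribution that Muñoz Medina and Vassilvitskii use in their tightness example.

For a step $\delta>0$ and an integer $K$ with $K\delta<1$, let
$$b_j=1-j\delta\quad(0\le j\le K),\qquad \Pr(b\ge b_j)=b_K/b_j .\tag{5}$$
The probabilities of these bids are $q_0=b_K$ and $q_j=b_K\delta/(b_jb_{j-1})$ for $j\ge1$. A price that is independent of the bid earns at most $b_K$.

*Proof of Theorem 2, part 3.* For a rational $\theta\in(0,1/10]$, set
$$T=\theta^3,\qquad \sigma=\theta^4(1-\theta),\qquad K=\lceil\theta^{-2}\rceil,\qquad \delta=T/K\le\theta^5 .$$
Let $z=1$ and draw the type $j$ according to (5). Take $\nu_0=\nu(\beta,\sigma)$, and $\nu_j=\nu(j\delta,\sigma)$ for $j\ge1$.

Every $\sigma_j$ equals $\sigma$, so the price in (4) is independent of the bid. Hence $R_n\le b_K$ for all $n$. Since $\Pr(j\ge1)=T$,
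$$\eta_*^2=\sigma^2+\mathbb E[(1-b)^2]\le\sigma^2+T^3<\theta^8 .$$

We now bound $R^*$. As $\beta\to0$, the contribution of type $0$ tends to $q_0=b_K$. On type $j\ge1$, the price $1+g$ equals $b_j$ with probability $\sigma^2/(\sigma^2+j^2\delta^2)$, and $q_jb_j\ge b_K\delta$. So these types contribute at least
$$b_K\sum_{j=1}^K\frac{\delta\sigma^2}{\sigma^2+j^2\delta^2}\ \ge\ (1-T)\Big(\sigma\arctan\frac T\sigma-\delta\Big).$$
Since $\arctan(T/\sigma)\ge\pi/2-\sigma/T\ge\pi/2-\theta$, this is at least
$$\theta^4\Big[(1-\theta^3)(1-\theta)\Big(\frac\pi2-\theta\Big)-\theta\Big]>\frac\pi2\theta^4-4\theta^5 .$$
Thus $R^*-R_n>\frac\pi2\theta^4-4\theta^5$ for small $\beta$. Take $\theta$ just below $\eta^{1/4}$ and apply Theorem 4. ∎

## 7 Conclusion

Measured against linear reserves of accuracy $\eta$, the rate $\eta^{2/3}$ is the computational cost of summarizing an auction by a single linear prediction. Two predictions reduce this cost to $\eta^{6/7}$. Three reduce it to $\frac\pi2\eta$, and no constant number does asymptotically better.

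For reserves of unrestricted form, Theorem 3 settles the exponent, but its constant decreases as the learner uses more samples. We do not know whether $\pi/2$ remains optimal for such reserves.

## A Proof of Theorem 4

An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\Lambda:V\to[L]$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(\Lambda(v))=\pi_{ev'}(\Lambda(v'))$.

**Theorem 5** (Guruswami et al. [2012]; see Theorem 2.1 of Briët et al. [2015]). For all $\zeta,\gamma>0$ there are constants $L,L'$, and a constant $F$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish YES instances, in which some labeling satisfies every edge, from NO instances, in which every labeling satisfies less than a $\zeta$ fraction of the edges. Moreover, the instances have these properties.

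- For every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
- Every fiber of every $\pi_{ev}$ has size at most $F$.
- For every $\tau>0$, any set of $\tau|V|$ vertices spans at least $\frac12\tau^2|E|$ edges.

Let $\mathcal H\subseteq\mathbb R^{V\times[L]}$ be the subspace of vectors $w=(w_v)_{v\in V}$ satisfying
$$\sum_{i\in\pi_{ev}^{-1}(k)}w_{vi}=\sum_{i\in\pi_{ev'}^{-1}(k)}w_{v'i}\qquad\text{for all }e=\{v,v'\}\text{ and }k\in[L'].\tag{6}$$
For $\tau\in(0,1)$, take $\zeta=\tau^8/64$ and then $\gamma=\tau^8/(1024F^4)$. The next lemma is the decoding argument of the two papers just cited, which we repeat with our parameters.

**Lemma 6.** In a NO instance, let $w\in\mathcal H$ satisfy $\|w\|_2^2\le|V|$. Then $\|w_v\|_\infty>\tau$ for at most a $2\tau$ fraction of the vertices.

*Proof.* At most a $\tau$ fraction of the vertices have $\|w_v\|_2^2>1/\tau$. So if the lemma fails, the set
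$$V'=\{v:\|w_v\|_\infty>\tau,\ \|w_v\|_2^2\le1/\tau\}$$
has at least $\tau|V|$ elements. For $v\in V'$ let
$$B_v=\{i:|w_{vi}|\ge\tau/2\},\qquad M_v=\{i:|w_{vi}|\ge\tau/(4F)\}.$$
Then $1\le|B_v|\le4/\tau^3$ and $|M_v|\le16F^2/\tau^3$.

Consider the edges $e$ having an endpoint $v\in V'$ for which $\pi_{ev}$ is not injective on $M_v$. By a union bound they form at most a $\gamma(16F^2/\tau^3)^2=\tau^2/4$ fraction of $E$. So at least a $\tau^2/4$ fraction of the edges lie inside $V'$ and are injective in this sense at both ends.

Take such an edge $e=\{v,v'\}$, a label $i$ with $|w_{vi}|>\tau$, and $k=\pi_{ev}(i)$. The other labels in the fiber of $k$ at $v$ lie outside $M_v$. Hence both sides of (6) have absolute value at least $3\tau/4$. On the right side, the labels outside $M_{v'}$ contribute at most $\tau/4$, and at most one label lies in $M_{v'}$. Such a label must therefore exist and belong to $B_{v'}$.

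Now give each $v\in V'$ an independent uniform label from $B_v$. Each edge of the kind just considered is satisfied with probability at least $\tau^6/16$. In expectation at least a $\tau^8/64=\zeta$ fraction of all edges is satisfied, a contradiction. ∎

**The reduction.** Let $\Pi$ be the orthogonal projection onto $\mathcal H$. It is a rational matrix computable in polynomial time. Fix a small rational $\kappa\in(0,1)$. An auction is generated as follows.

1. Draw $(z,j,b)$ from the template, and draw $v\in V$ uniformly.
2. Draw $y_1,\dots,y_L$ independently from $\nu_j$. Let $y^{(v)}\in\mathbb R^{V\times[L]}$ contain these values in block $v$ and zeros elsewhere.
3. Draw an independent standard Gaussian vector $\Gamma\in\mathbb R^{V\times[L]}$. Output the bid $b$ and the features
$$x=(1,z,x'),\qquad x'=\Pi\big(y^{(v)}+\kappa|V|^{-1/2}\,\Gamma\big).$$

The Gaussian term is what allows us to handle an arbitrary function $\phi$.

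**YES instances.** Let $w^*$ be the indicator vector of a labeling $\Lambda$ that satisfies every edge. Then $w^*\in\mathcal H$ and $\|w^*\|_2^2=|V|$. Hence $w^*\cdot x'=y_{\Lambda(v)}+\kappa N$, where $N$ is an independent standard Gaussian.

Let $u(x)=z+w^*\cdot x'-\sqrt\kappa$. The pair $(u(x),b)$ is distributed as $(z+g+\kappa N-\sqrt\kappa,\ b)$. Therefore $\eta(u)^2\le\eta_*^2+\kappa^2$, and by (1),
$$\mathcal R(u)\ge R^*-\mathbb E(\sqrt\kappa-\kappa N)_+-\Pr(\kappa N>\sqrt\kappa)\ge R^*-3\sqrt\kappa .\tag{7}$$

**NO instances.** Let $r=\phi(h_1,\dots,h_n)\in\mathcal G_n$. Since $x'\in\mathcal H$, we may assume that the coefficient vector of $x'$ in each $h_l$ lies in $\mathcal H$. Choose an orthogonal basis $w^1,\dots,w^{n'}$ of the span of these vectors, with $n'\le n$ and $\|w^l\|_2^2=|V|$. Let $f_{vi}=(w^l_{vi})_{l\le n'}\in\mathbb R^{n'}$. For some $a_0,a\in\mathbb R^n$ and $B\in\mathbb R^{n\times n'}$,
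$$r(x)=\phi\Big(a_0+az+B\Big(\sum_iy_if_{vi}+\kappa N\Big)\Big).$$
Here $N=(|V|^{-1/2}\,w^l\cdot\Gamma)_{l\le n'}$ is a standard Gaussian vector independent of $(z,j,v,y)$.

Fix $(z,j,v)$ and define
$$\Psi(\xi)=\mathbb E_N\,\mathrm{Rev}\big(\phi(a_0+az+B(\xi+\kappa N)),\,b\big).$$
This is the convolution of a $[0,1]$-valued function with a Gaussian density. Differentiating the density shows that its third derivative in any direction $f$ satisfies
$$|\partial_f^3\Psi|\le\kappa^{-3}\|f\|_2^3\ \mathbb E|G_1^3-3G_1|\le3\kappa^{-3}\|f\|_2^3 .$$

We now apply Lindeberg's replacement argument. Replace the $y_i$ one at a time by independent Gaussians $\sigma_jG_i$, which have the same first two moments. Let $M$ bound the third absolute moments of $\nu_j$ and of $\sigma_jG_1$ over all types. By Taylor's theorem,
$$\Big|\mathbb E\,\Psi\Big(\sum_iy_if_{vi}\Big)-\mathbb E\,\Psi\Big(\sigma_j\sum_iG_if_{vi}\Big)\Big|\le M\kappa^{-3}\sum_i\|f_{vi}\|_2^3 .$$

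By Lemma 6, all but a $2n\tau$ fraction of the vertices have $\max_i\|f_{vi}\|_2\le\tau\sqrt n$. On the exceptional vertices the left side is at most $1$. The average of $\sum_i\|f_{vi}\|_2^2$ over all $v$ is $n'\le n$. So the replacement changes the expected revenue by at most $2n\tau+M\kappa^{-3}n^{3/2}\tau$.

After the replacement, condition on $(v,N)$, which is independent of $(z,j)$ and the $G_i$. The price is then a fixed function of
$$az+\sigma_jB\sum_iG_if_{vi},$$
which has the form in (4). Hence
$$\mathcal R(r)\le R_n+\big(2n+M\kappa^{-3}n^{3/2}\big)\tau .\tag{8}$$

Choose $\kappa$ so that $\eta_*^2+\kappa^2\le\eta^2$ and $R^*-3\sqrt\kappa>R_n+\Delta$. Then choose $\tau$ so that the right sides of (7) and (8) differ by at least $\Delta$, and let $\alpha$ be the right side of (8). These choices depend only on the template, $n$, $\eta$ and $\Delta$, so the reduction runs in polynomial time. ∎

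## B Proof of Theorem 3

We use the following form of the sparse LPN assumption. It originates with Alekhnovich [2003]; see Bangachev et al. [2024] for a discussion of the evidence.

**Noisy XOR assumption.** For every $k$ there is $K\ge3$ such that no polynomial-time algorithm distinguishes the following two cases with constant advantage. The input is $N^k$ pairs $(I,\chi)$, where the sets $I$ are independent uniform $K$-subsets of $[N]$.

- *Random:* each $\chi$ is an independent fair sign.
- *Planted:* for a hidden uniform $\psi\in\{\pm1\}^N$, each $\chi$ equals $\prod_{i\in I}\psi_i$, flipped independently with probability $1/4$.

*Proof of Theorem 3.* Take the $K$ that the assumption provides for $k+1$, and a rational $\delta\in[\eta/(2\sqrt K),\eta/\sqrt K]$. Constants in $O(\cdot)$ may depend on $K$.

Convert each pair $(I,\chi)$ into an auction in dimension $d=N+1$. Draw a bid $b_j$ from (5). Draw signs $(s_i)_{i\in I}$ uniformly subject to $\prod_is_i=(-1)^j\chi$, and set $x=(1,\sum_{i\in I}s_ie_i)$.

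In the random case $x$ is independent of the bid, so every reserve earns at most $b_K$.

In the planted case let $X=\frac12(K-\sum_{i\in I}s_i\psi_i)$, which is a linear function of $x$. It counts the indices with $s_i\ne\psi_i$, and
$$\Pr(X=l\mid j)=2^{-K}\binom Kl\Big(1+\tfrac12(-1)^{l-j}\Big).$$
The linear reserve $u=1-\delta X=b_X$ sells exactly when $X\ge j$. By the equal-revenue property,
$$\mathcal R(u)=b_K+2^{-K-1}\sum_{j=0}^Kq_j\sum_{l\ge j}(-1)^{l-j}\binom Kl b_l .$$
The inner sum vanishes for $j=0$, because $b_l$ is affine in $l$. For $j\ge1$ it equals $\binom{K-1}{j-1}+O(\delta)$, and $q_j=\delta+O(\delta^2)$. Thus
$$\mathcal R(u)=b_K+\delta/4+O(\delta^2).$$

Since $K\ge3$, the variable $X$ has mean $K/2$ and variance $K/4$ given any $j$. Hence $\eta(u)^2=\delta^2\,\mathrm{Var}(X-j)=\delta^2(K/4+O(\delta))$. For small $\eta$ this is at most $\eta^2$, and
$$\mathrm{OPT}(\eta)\ge b_K+\delta/5\ge b_K+\frac{\eta}{10\sqrt K}.$$

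Let $c_k=1/(20\sqrt K)$. A learner with expected regret at most $c_k\eta$ earns at least $b_K+c_k\eta$ in the planted case, and at most $b_K$ in the random case. Running it a constant number of times and testing the outputs on fresh auctions distinguishes the two cases. This uses $O(N^k)\le N^{k+1}$ pairs for large $N$, contradicting the assumption. ∎
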